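# Sharp Representation Theorems for Products of Powers of Asymptotically Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine which sequences occur as the cycles $S_N^p\cdots S_1^p$, $p\ge1$, of a finite family of asymptotically nonexpansive mappings fixing the origin, on a separable infinite-dimensional real Hilbert space or on its closed unit ball. Every sequence of Lipschitz self-mappings which fix the origin, and whose Lipschitz constants have upper limit at most one, occurs with $N=5$, and five cannot be replaced by four. The optimal number is four if the mappings are linear and three if they are eventually zero. We also characterize products of asymptotically nonexpansive mappings on compact convex sets, and show that the products considered by Wangkeeree et al. (2011) need not satisfy the demiclosedness principle.

## 1. Introduction

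Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $\operatorname{Fix}(S)$ for the fixed point set of $S:C\to C$ and $\operatorname{Lip}(S)$ for its least Lipschitz constant. The mapping $S$ is *nonexpansive* if $\operatorname{Lip}(S)\le1$. It is *asymptotically nonexpansive*, in the sense of Goebel and Kirk [1], if it is Lipschitz and

$$\limsup_{n\to\infty}\operatorname{Lip}(S^n)\le1. \tag{1.1}$$

In 1996, Bauschke [2] approximated common fixed points of nonexpansive mappings $S_1,\dots,S_N$ by applying them cyclically, under the condition

$$\bigcap_{i=1}^N\operatorname{Fix}(S_i)=\operatorname{Fix}(S_N\cdots S_1)=\operatorname{Fix}(S_1S_N\cdots S_2)=\cdots=\operatorname{Fix}(S_{N-1}\cdots S_1S_N). \tag{1.2}$$

In 2011, extending an algorithm of Yao and Liou [3], Wangkeeree et al. [4] studied asymptotically nonexpansive families satisfying (1.2) by means of the scheme

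$$x_{n+1}=\mu_nP_C\Big[\alpha_n\gamma f(x_n)+(I-\alpha_nF)S_{i(n+1)}^{p(n+1)}x_n\Big]+(1-\mu_n)u_n. \tag{1.3}$$

Here $n=(p(n)-1)N+i(n)$ with $1\le i(n)\le N$, $f$ is a contraction, $F$ is strongly monotone and strictly pseudocontractive, and $u_n$ solves a regularized equilibrium problem. They also assumed that

$$\sum_{n=1}^\infty\sup_{z\in D}\Big\|S_{i(n+1)}^{p(n+1)}z-S_{i(n)}^{p(n)}z\Big\|<\infty\quad\text{for every bounded }D\subset C. \tag{1.4}$$

In its $p$th pass through the family, (1.3) uses $S_1^p,\dots,S_N^p$. We call

$$T_p=S_N^pS_{N-1}^p\cdots S_1^p,\qquad p\ge1, \tag{1.5}$$

the *$p$th cycle* of the family. In the limiting case $\alpha_n=0$, $\mu_n=1$, the scheme gives $x_{pN}=T_p\cdots T_1x_0$. The first cycle appears in (1.2), and in [4, (3.47)] the demiclosedness principle is applied to it and to its cyclic rearrangements.

However, (1.1) is not preserved under composition, and it is not clear what a cycle inherits from its factors. Nor is it clear how different cycles are related, given that finitely many mappings determine all of them. We therefore ask: *which sequences $\{T_p\}$ have the form (1.5), and how many mappings are needed to produce them?*

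On the other hand, related questions have been studied without metric restrictions. In 1934, Sierpiński [5] obtained every sequence of continuous self-mappings of $[0,1]$ from four such mappings, through the words $ab^{p-1}cd^{p-1}$. Sierpiński [6] and Banach [7] treated self-mappings of infinite sets, and Hyde et al. [8] gave general sufficient conditions for a sequence of words to be universal in this sense. From this literature we borrow the idea of storing copies of a space in disjoint parts of itself. Those results do not control Lipschitz constants of iterates.

The relations $a_1^p\cdots a_N^p=1$ occur in the group presentations of Dicks and Leary [9] and Leary [10]. For $N=3$, two of these relations imply all the others, while for $N\ge4$ no finite set of them does. This fact suggested our obstruction for three mappings. As for single products, Fong and Sourour [11] studied products of quasinilpotent operators, and Gasull et al. [12] showed that two homeomorphisms attracting to the same point can have a repelling product.

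In this paper we answer the above question, which seems not to have been considered before. Let $H$ be separable and infinite-dimensional, let $C$ be $H$ or its closed unit ball, and let all mappings fix the origin. For $C=H$, this only normalizes the usual assumption that a common fixed point exists. Clearly, (1.5) forces each $T_p$ to be Lipschitz, with $\limsup_p\operatorname{Lip}(T_p)\le1$. We prove that there is no other restriction, and that the least number of asymptotically nonexpansive mappings which always suffices is

(I) five, for arbitrary such sequences;

(II) four, for such sequences of linear mappings;

(III) three, for such sequences with finitely many nonzero terms.

In particular, every infinite product of nonexpansive self-mappings of $H$ with a common fixed point arises by running cyclically through the powers of five fixed nonexpansive mappings. We also characterize the sequences (1.5) on $H$ when no fixed point is assumed, and we study the first cycle on arbitrary bounded closed convex sets.

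## 2. Preliminaries

Let $B$ be the closed unit ball of $H$. The metric projection $P_C$ is nonexpansive. If $C=H$ or $C=B$, it maps every linear subspace into itself. For these two sets, $\mathcal A_0(C)$ denotes the class of asymptotically nonexpansive mappings $S:C\to C$ with $S0=0$.

A sequence of Lipschitz mappings $T_p:C\to C$ is *admissible* if

$$T_p0=0\quad(p\ge1),\qquad\limsup_{p\to\infty}\operatorname{Lip}(T_p)\le1. \tag{2.1}$$

The family $S_1,\dots,S_N$ *represents* $\{T_p\}$ if (1.5) holds for all $p\ge1$. A representing family can always be lengthened by identity mappings.

A family of linear isometries $H\to H$ is called *orthogonal* if their ranges are mutually orthogonal. Its members satisfy $X^*X=I$, and $X^*X'=0$ for $X\ne X'$. Countably infinite orthogonal families exist whenever $\dim H=\infty$.

**Lemma 2.1.** *Let $\Phi$ be a nonexpansive self-mapping of the closed unit ball of a Hilbert space. If $\Phi u=-\Phi v$ and $\|\Phi u\|=1$, then $u=-v$ and $\|u\|=1$.*

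*Proof.* We have $\|u-v\|\ge2$ and $\|u+v\|^2+\|u-v\|^2=2\|u\|^2+2\|v\|^2\le4$. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widetilde H$ is the Hilbert space of classes $[x_n]$ of bounded sequences, with $\|[x_n]\|=\lim_{\mathcal U}\|x_n\|$. It contains $H$ as the constant sequences. Let $\widetilde B$ be its closed unit ball. The following device is standard.

**Lemma 2.2** (cf. [13, 14]). *Let $C=H$ or $C=B$, let $S\in\mathcal A_0(C)$, and let $m_n\to\infty$ be positive integers. Then*

$$[S^{m_n}][x_n]:=[S^{m_n}x_n],\qquad x_n\in C, \tag{2.2}$$

*defines a nonexpansive self-mapping of $\widetilde B$.*

*Proof.* Each point of $\widetilde B$ has a representative in $B$. By (1.1),

$$\lim_{\mathcal U}\|S^{m_n}x_n-S^{m_n}y_n\|\le\lim_{\mathcal U}\|x_n-y_n\|.$$

Thus the mapping is well defined and nonexpansive. It fixes $0$, so it preserves $\widetilde B$. □

**Lemma 2.3.** *Let $W,X_1,X_2,\dots$ be an orthogonal family of isometries, and let $\{L_p\}\subset[1,\infty)$ be bounded. There is a bounded linear operator $Y$ such that*

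$$Y^pW^p=L_pX_p\quad(p\ge1),\qquad\|Y^n\|\le\sup_{p\ge n}L_p\quad(n\ge1). \tag{2.3}$$

*Proof.* Put $X_0=I$ and $L_0=1$. Both $\{X_pW\}_{p\ge0}$ and $\{X_{p+1}\}_{p\ge0}$ are orthogonal families, so the series

$$Y=\sum_{p=0}^\infty\frac{L_{p+1}}{L_p}X_{p+1}(X_pW)^* \tag{2.4}$$

converges strongly. Since $Y(L_pX_p)W=L_{p+1}X_{p+1}$, the first assertion follows by induction.

Set $H_0=W(H)$ and $H_p=X_p(H)$ for $p\ge1$. The operator $Y$ vanishes on $(\bigoplus_pH_p)^\perp$ and maps $H_p$ into $H_{p+1}$ with norm at most $L_{p+1}/L_p$. Hence $\|Y^n\|\le\sup_{p\ge0}L_{p+n}/L_p\le\sup_{p\ge n}L_p$. □

The next lemma follows from a classical recurrence argument.

**Lemma 2.4.** *If $C$ is compact, every surjective asymptotically nonexpansive mapping $S:C\to C$ is an isometry.*

*Proof.* By the Arzelà–Ascoli theorem, some subsequence $S^{n_k}$ converges uniformly. We may assume that $m_k=n_{k+1}-n_k\to\infty$. Since $S^{n_k}$ is onto, $S^{m_k}\to I$ uniformly. Using (1.1) twice, we obtain

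$$\begin{aligned}\|Sx-Sy\|&=\lim_k\|S^{m_k+1}x-S^{m_k+1}y\|\le\|x-y\|,\\ \|x-y\|&=\lim_k\|S^{m_k-1}Sx-S^{m_k-1}Sy\|\le\|Sx-Sy\|.\end{aligned}$$

This proves the lemma. □

## 3. Main Results

**Theorem 3.1.** *Let $H$ be a separable infinite-dimensional real Hilbert space, and let $C=H$ or $C=B$.*

(i) *Every admissible sequence is represented by five mappings in $\mathcal A_0(C)$, which may be taken nonexpansive if all $T_p$ are nonexpansive. Some admissible sequence of nonexpansive mappings is not represented by four mappings in $\mathcal A_0(C)$.*

(ii) *Every admissible sequence of linear mappings is represented by four linear mappings in $\mathcal A_0(C)$. The constant sequence $T_p=-I$ is not represented by three mappings in $\mathcal A_0(C)$, linear or not.*

(iii) *Every admissible sequence with $T_p=0$ for all large $p$ is represented by three mappings in $\mathcal A_0(C)$. Some Lipschitz mapping $T:C\to C$ with $T0=0$ is not a product of two mappings in $\mathcal A_0(C)$.*

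*Proof.* We first construct the three representations and then prove that they cannot be shortened. For an admissible sequence, put

$$L_p=\max\{1,\operatorname{Lip}(T_p)\},\qquad\ell_n=\sup_{p\ge n}L_p. \tag{3.1}$$

Then $\ell_1<\infty$ and $\ell_n\to1$.

*Step 1. Five mappings suffice.* Choose an orthogonal family consisting of $W$ and $X_{p,j}$, where $p\ge1$ and $0\le j\le p$. Lemma 2.3, with all weights equal to one, gives operators $Y,Z$ of norm at most one with $Y^pW^p=X_{p,0}$ and $Z^pW^p=X_{p,p}$. Set $S_1=W$, $S_2=Y$, $S_4=Z^*$, and $S_5=W^*$. Then

$$S_2^pS_1^p=X_{p,0},\qquad S_5^pS_4^p=X_{p,p}^*. \tag{3.2}$$

For $x\in C$, write $x_{p,j}=X_{p,j}^*x\in C$ and $r_p(x)=\operatorname{dist}(x,X_{p,0}(H))$. Define

$$\theta_p(x)=\begin{cases}1,&C=H,\\ \max\{L_p^{-1},\,1-\ell_1^2r_p(x)^2\},&C=B.\end{cases} \tag{3.3}$$

In both cases $0<\theta_p\le1$, and $\theta_p=1$ on $X_{p,0}(C)$. The function $r_p$ is $1$-Lipschitz, and the second expression in the maximum is active only when $\ell_1r_p\le(1-L_p^{-1})^{1/2}$. Therefore

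$$\operatorname{Lip}(\theta_p)\le2\ell_1\big(1-L_p^{-1}\big)^{1/2}. \tag{3.4}$$

Now define $S_3$ by the orthogonal series

$$S_3x=\sum_{p=1}^\infty\Big(\theta_p(x)X_{p,1}T_px_{p,0}+\sum_{j=1}^{p-1}X_{p,j+1}x_{p,j}\Big). \tag{3.5}$$

It converges because $\|T_px_{p,0}\|\le\ell_1\|x_{p,0}\|$. Clearly $S_30=0$.

We check that $S_3(B)\subset B$ when $C=B$. If $\theta_p(x)=L_p^{-1}$ for all $p$, then $\|S_3x\|\le\|x\|$. Otherwise, $\theta_q(x)=1-\ell_1^2r_q(x)^2$ for some $q$. Since $\|T_qx_{q,0}\|\le1$, we get

$$\|S_3x\|^2\le\theta_q(x)^2+\ell_1^2\sum_{(p,j)\ne(q,0)}\|x_{p,j}\|^2\le\theta_q(x)+\ell_1^2r_q(x)^2=1. \tag{3.6}$$

Every $(p,0)$-coordinate of $S_3x$ vanishes, and $T_p0=0$. Hence further applications of $S_3$ only shift coordinates:

$$S_3^nx=\sum_{p\ge n}\Big(\theta_p(x)X_{p,n}T_px_{p,0}+\sum_{j=1}^{p-n}X_{p,j+n}x_{p,j}\Big). \tag{3.7}$$

In $S_3^nx-S_3^ny$, separate the terms $(\theta_p(x)-\theta_p(y))X_{p,n}T_py_{p,0}$. By orthogonality, the remaining terms have a sum of norm at most $\ell_n\|x-y\|$. Thus

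$$\|S_3^nx-S_3^ny\|\le\ell_n\|x-y\|+\ell_n\|y\|\sup_{p\ge n}|\theta_p(x)-\theta_p(y)|. \tag{3.8}$$

For $C=H$, this gives $\operatorname{Lip}(S_3^n)\le\ell_n$. For $C=B$, (3.4) gives

$$\operatorname{Lip}(S_3^n)\le\ell_n\Big(1+2\ell_1\big(1-\ell_n^{-1}\big)^{1/2}\Big)\longrightarrow1. \tag{3.9}$$

So $S_3\in\mathcal A_0(C)$, and $S_3$ is nonexpansive if $\ell_1=1$. Finally, (3.7) yields $S_3^pX_{p,0}=X_{p,p}T_p$. Together with (3.2), this proves that $S_5^p\cdots S_1^p=T_p$.

*Step 2. Four mappings suffice for linear sequences.* Choose an orthogonal family $W,U_1,V_1,U_2,V_2,\dots$. As in the dilation of Halmos [15], put

$$X_p=L_p^{-1}U_pT_p+V_p\big(I-L_p^{-2}T_p^*T_p\big)^{1/2}. \tag{3.10}$$

Then $W,X_1,X_2,\dots$ is an orthogonal family of isometries. By Lemma 2.3, there are $Y,Z$ with

$$Y^pW^p=L_pX_p,\qquad Z^pW^p=U_p,\qquad\|Y^n\|\le\ell_n,\qquad\|Z\|\le1.$$

Consequently,

$$(W^*)^p(Z^*)^pY^pW^p=L_pU_p^*X_p=T_p. \tag{3.11}$$

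If $C=B$, then $\|T_p\|\le1$ for every $p$, so all four operators preserve $B$.

*Step 3. Three mappings suffice if $T_p=0$ for $p>m$.* We may assume that $m\ge1$. Choose an orthogonal family $W,V,X_1,\dots,X_m$, and put $X_0=I$ and $\varepsilon=1/(4\ell_1)$.

If $C=H$, let $\psi=I$. If $C=B$, let $\psi(x)=\chi(\|x\|)x$, where $\chi$ is Lipschitz with values in $[0,1]$, equal to $1$ on $[0,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. Set

$$E_0=I,\qquad E_p=V^pT_p+X_p\psi\quad(1\le p\le m). \tag{3.12}$$

These are Lipschitz self-mappings of $C$ fixing $0$. Indeed, for $C=B$ and $p\ge1$, either $\psi(x)=0$ or $\|E_px\|\le2\varepsilon(\ell_1+1)\le1$. Define

$$S_1=\varepsilon W,\qquad S_2y=P_C\sum_{j=0}^{m-1}E_{j+1}P_C\big(\varepsilon^{-1}W^*X_j^*y\big),\qquad S_3=V^*. \tag{3.13}$$

Let $x\in C$ and $0\le p<m$. Since $\psi(S_1x)=S_1x$, the vector $W^*X_j^*E_pS_1x$ equals $\varepsilon x$ for $j=p$ and $0$ otherwise. Hence $S_2E_pS_1=E_{p+1}$, and induction gives $S_2^pS_1^p=E_p$ for $p\le m$. As $V^*X_p=0$, we obtain $S_3^pS_2^pS_1^p=T_p$ for $1\le p\le m$.

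For $1\le n\le m$, let $M_n=V(H)\oplus X_n(H)\oplus\cdots\oplus X_m(H)$. The Lipschitz mapping $S_2$ sends $C$ into $M_1$, sends $C\cap M_n$ into $M_{n+1}$ for $n<m$, and vanishes on $C\cap M_m$. Thus $S_2^{m+1}=0$. It follows that $S_2\in\mathcal A_0(C)$ and that the representation also holds for $p>m$.

*Step 4. Four mappings do not suffice.* Let $\{e_p:p\text{ odd}\}$ be a dense sequence in $B$, and consider the nonexpansive mappings

$$T_px=\begin{cases}x,&p\text{ even},\\ \|x\|e_p,&p\text{ odd}.\end{cases} \tag{3.14}$$

Suppose that $S_1,\dots,S_4\in\mathcal A_0(C)$ represent this sequence. Fix a unit vector $e$, let $m_n=2n+1$, and put

$$z_n=S_4^{m_n}S_3^{2m_n}S_2^{2m_n}S_1^{2m_n}e.$$

Then $S_4^{m_n}z_n=e$ and $\limsup_n\|z_n\|\le1$. Every tail of $\{e_p\}$ is dense in $B$, so there are odd integers $p_n\ge n$ with $\|e_{p_n}-z_n\|\to0$.

Using Lemma 2.2, set $a_i=[S_i^{p_n}]$, $b_i=[S_i^{m_n}]$, and $z=[z_n]$. Since $p_n$ is odd and $p_n+m_n$ is even, we have on $\widetilde B$

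$$b_4z=e,\qquad a_4a_3a_2a_1x=\|x\|z,\qquad(b_4a_4)(a_3b_3)(b_2a_2)(a_1b_1)=I. \tag{3.15}$$

Put $D=b_4a_4a_3$ and $E=a_2a_1b_1$, so that $Db_3b_2E=I$. Lemma 2.1 with $\Phi=Db_3b_2a_2a_1$ gives $\|b_1(\pm e)\|=1$. With $\Phi=Db_3b_2$, it gives $E(-e)=-Ee$. Writing $u=Ee$, we deduce from (3.15) that

$$D(\pm u)=b_4(a_4a_3a_2a_1)b_1(\pm e)=b_4z=e. \tag{3.16}$$

But $w=b_3b_2E(-e)$ satisfies $Dw=-e$. Applying Lemma 2.1 to $D$ and the pairs $(u,w)$ and $(-u,w)$, we get $u=-w=-u$ and $\|u\|=1$. This is impossible.

*Step 5. Three mappings do not represent $T_p=-I$.* Suppose that $S_1,S_2,S_3\in\mathcal A_0(C)$ do. Put $a=[S_1^n]$, $b=[S_2^n]$, $c=[S_3^n]$, and $v=ba$. Then

$$c^kb^ka^k=-I\quad\text{on }\widetilde B,\qquad k=1,2,3. \tag{3.17}$$

Let $\Sigma$ be the unit sphere of $\widetilde H$. By the case $k=1$ and Lemma 2.1, applied with $\Phi=cb$ and with $\Phi=c$, the mappings $a$ and $v$ preserve $\Sigma$ and are odd on it. In particular,

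$$c(-vx)=cv(-x)=x,\qquad x\in\Sigma. \tag{3.18}$$

For $x\in\Sigma$, we therefore have

$$c^2b(vax)=c^2b^2a^2x=-x,\qquad c^2b(avx)=c(cba)(vx)=c(-vx)=x.$$

Lemma 2.1 gives $vax=-avx$ on $\Sigma$. Using this twice, together with the oddness of $a$, we obtain $va^2x=a^2vx$. Hence

$$-x=c^3b^3a^3x=c^3b^2(va^2x)=c(c^2b^2a^2)(vx)=c(-vx)=x, \tag{3.19}$$

a contradiction.

*Step 6. Two mappings do not suffice for the first cycle.* Let $T0=0$ and $Tx=\varphi(\|x\|)x/\|x\|$ for $x\ne0$. Here $\varphi(t)=4t$ on $[0,1/4]$, $\varphi(t)=t$ on $[1/2,\infty)$, and $\varphi$ is affine in between. This is a Lipschitz mapping of $C$ onto itself. Suppose that $T=S_2S_1$ with $S_1,S_2\in\mathcal A_0(C)$. For $n,j\ge0$,

$$\|S_1^jx\|\ge\tfrac12\quad\Longrightarrow\quad S_2^{n+1}S_1^{j+1}x=S_2^nS_1^jx. \tag{3.20}$$

We first show that

$$\liminf_{n\to\infty}\ \sup_{y\in B}\|S_2^ny\|\ge1. \tag{3.21}$$

If $C=B$, this holds because $S_2$ is onto. If $C=H$, let $K=\sup_{n\ge0}\operatorname{Lip}(S_2^n)$, choose $x$ with $\|x\|=K$, and put $w_n=S_1^nx$. The identity $S_2^nw_n=x$ implies $\|w_n\|\ge1$, so by (3.20) and induction it holds for every $n$. Thus

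$$\big\|S_2^n(w_n/\|w_n\|)\big\|\ge K-\operatorname{Lip}(S_2^n)(\|w_n\|-1).$$

Since $\limsup_n\|w_n\|\le K$, (3.21) follows.

Choose $n$ and $y\in B$ such that $\|S_2^ny\|\ge3/4$ and $\operatorname{Lip}(S_2^k)\le3/2$ for all $k\ge n$. Now let $x=y/4$. The identity

$$S_2^{n+j}S_1^jx=S_2^ny \tag{3.22}$$

holds for $j=1$, because $Tx=y$. Whenever it holds, $\|S_1^jx\|\ge1/2$, and (3.20) gives it for $j+1$. Hence $\|S_1^jx\|\ge1/2$ for all $j\ge1$. This contradicts $\limsup_j\|S_1^jx\|\le\|x\|\le1/4$. □

*Remark 3.2.* Steps 4 and 5 need only identities in the ultrapower. They therefore also exclude representations whose error tends to zero uniformly on $B$ as $p\to\infty$.

*Remark 3.3.* The number five depends on the norm: on the space $\ell^1$, three mappings suffice for every admissible sequence. Let $W,V,X_1,X_2,\dots$ identify $\ell^1$ with disjoint infinite blocks of coordinates, and let a star denote the corresponding restriction operator. Formula (2.4) still gives (2.3). By the triangle inequality,

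$$Sx=V^*x+\sum_{p\ge1}V^{p-1}T_p\big(L_p^{-1}X_p^*x\big)$$

is nonexpansive. Since $SV=I$ and $S(L_pX_px)=V^{p-1}T_px$, we have $S^pY^pW^p=T_p$.

Next, we remove the assumption of a common fixed point. We do not claim that the number ten below is optimal.

**Corollary 3.4.** *Let $H$ be as in Theorem 3.1. A sequence of mappings $T_p:H\to H$ is represented by some finite family of asymptotically nonexpansive self-mappings of $H$ if and only if each $T_p$ is Lipschitz and*

$$\limsup_{p\to\infty}\operatorname{Lip}(T_p)\le1,\qquad\sup_{p\ge1}\frac{\|T_p0\|}{p}<\infty. \tag{3.23}$$

*In this case, ten mappings suffice.*

*Proof.* Suppose that a representation exists, and let $K$ bound $\operatorname{Lip}(S_i^n)$ for all $i$ and all $n\ge0$. Telescoping gives $\|S_i^px\|\le K\|x\|+Kp\|S_i0\|$. Applying this estimate to each factor proves the second condition. The first follows from (1.1).

Conversely, put $b_p=T_p0$ and choose $v$ with $\|v\|>\sup_p\|b_p\|/p$. Let $W$ be a nonsurjective linear isometry. Choose $w_p\perp W(H)$ with $\|Wb_p/p+w_p\|=\|v\|$, and an orthogonal operator $O_p$ sending $Wb_p/p+w_p$ to $v$. The isometry $R_p=O_pW$ satisfies $R_p^*v=b_p/p$. With $G_px=R_p(T_px-b_p)$ and $\tau x=x+v$, we get

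$$T_p=R_p^*\,\tau^p\,G_p. \tag{3.24}$$

By Theorem 3.1, five mappings represent $\{G_p\}$ and four represent $\{R_p^*\}$. □

**Corollary 3.5.** *Let $H$ be as in Theorem 3.1, and let $T:H\to H$ be Lipschitz with $\operatorname{Fix}(T)=\{0\}$. Then $T=S_3S_2S_1$ for a family in $\mathcal A_0(H)$ which satisfies (1.2), (1.4), and $\operatorname{Lip}(S_i^p)=O(2^{-p})$.*

*Proof.* Apply Step 3 with $m=1$ and $T_1=2T$, and replace $S_3$ by $S_3/2$. Then $\|S_1\|\le1/4$, $S_2^2=0$, and $\|S_3\|=1/2$. This gives the Lipschitz estimate and (1.4).

If $x=S_1S_3S_2x$, then $S_3S_2x\in\operatorname{Fix}(T)$, so $x=S_10=0$. If $x=S_2S_1S_3x$, then $S_3x\in\operatorname{Fix}(T)$, and again $x=0$. Hence all the sets in (1.2) equal $\{0\}$. □

*Example 3.6.* Let $\{f_n\}_{n\ge0}$ be orthonormal, put $x_n=f_0+f_n$ for $n\ge1$, and define

$$g(x)=\sup_{n\ge1}\max\Big\{0,\,1-\frac1n-\|x-x_n\|\Big\},\qquad Tx=g(x)x. \tag{3.25}$$

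The function $g$ is Lipschitz with bounded support, so $T$ is Lipschitz. Since $\{x_n\}$ has no convergent subsequence, $g<1$ everywhere, and thus $\operatorname{Fix}(T)=\{0\}$. Yet $\|x_n-Tx_n\|\le\sqrt2/n$ and $x_n\rightharpoonup f_0\ne0$. By Corollary 3.5, $I-S_3S_2S_1$ can fail to be demiclosed at zero even under (1.2) and (1.4).

This shows that the step [4, (3.47)] needs a different justification, but it is not a counterexample to the convergence theorem there. From [4, (3.12) and (3.37)] one obtains $\|x_n-S_ix_n\|\to0$ for the iterates of (1.3), so demiclosedness can be applied to each factor separately.

Finally, we consider the first cycle on general bounded sets, with no prescribed fixed point.

**Theorem 3.7.** *Let $C$ be a bounded closed convex subset, with more than one point, of any real Hilbert space. Below, "product" means a finite product of asymptotically nonexpansive self-mappings of $C$.*

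(i) *Every Lipschitz mapping $T:C\to C$ whose range is not dense in $C$ is a product of two factors.*

(ii) *There is a Lipschitz mapping $R:C\to C$ which is not a product of two factors and has the following property: if $R$ is a product at all, then every Lipschitz self-mapping of $C$ is a product of three factors.*

(iii) *If $C$ is compact, the products are exactly the isometries and the nonsurjective Lipschitz self-mappings of $C$.*

*Proof.* Let $d=\operatorname{diam}C$. Given $z\in C$ and $0<\delta\le d$, put $\varepsilon=\delta/(2d)$ and

$$Jx=z+\varepsilon(x-z),\qquad Qy=P_C\big(z+\varepsilon^{-1}(y-z)\big). \tag{3.26}$$

Let $\chi:C\to[0,1]$ be Lipschitz, equal to $1$ when $\|y-z\|\le\delta/2$ and to $0$ when $\|y-z\|\ge\delta$. Then $J$ is a contraction, $QJ=I$, and $\chi\circ J=1$.

(i) Take $z\in C\setminus\overline{T(C)}$ and $\delta=\operatorname{dist}(z,T(C))$. The Lipschitz mapping

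$$Sy=T\big(\chi(y)Qy+(1-\chi(y))z\big)$$

satisfies $SJ=T$. Since $\chi$ vanishes on $T(C)$, the mapping $S^2$ is constant, so $S$ is asymptotically nonexpansive.

(ii) Let $z$ be the midpoint of two distinct points of $C$. By the parallelogram law, $r=\sup_{y\in C}\|y-z\|<d$. Take $\delta=(d-r)/2$ and define

$$Ry=\chi(y)Qy+(1-\chi(y))y. \tag{3.27}$$

Then $RJ=I$. Moreover, $R$ fixes both members of any pair at distance at least $r+\delta$, because each lies at distance at least $\delta$ from $z$.

Suppose that $R=S_2S_1$. Choose $e^\pm\in C$ with $\|e^+-e^-\|>r+\delta$, and then $n$ such that $\operatorname{Lip}(S_2^k)\le\|e^+-e^-\|/(r+\delta)$ for all $k\ge n$. Since $S_2$ is onto, there are $y^\pm$ with $S_2^ny^\pm=e^\pm$. Put $x^\pm=Jy^\pm$. The identities

$$S_2^{n+j}S_1^jx^\pm=e^\pm \tag{3.28}$$

hold for $j=1$. If they hold for $j$, then $\|S_1^jx^+-S_1^jx^-\|\ge r+\delta$. Thus $R$ fixes both $S_1^jx^\pm$, and (3.28) holds for $j+1$. Letting $j\to\infty$ and using (1.1), we obtain $r+\delta\le\|x^+-x^-\|\le\delta/2$, which is false.

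Now suppose that $R=S_N\cdots S_1$. Since $RJ=I$ and $J$ is not onto, $R$ is not injective. Let $j$ be the largest index for which $S_j$ is not injective. Put $G=S_N\cdots S_{j+1}$ and $V=S_{j-1}\cdots S_1JG$, with empty products equal to $I$. Then $GS_jV=G$ and $G$ is injective, so $S_jV=I$.

The set $V(C)=\operatorname{Fix}(VS_j)$ is closed. It differs from $C$, because $S_j$ is not injective. For any Lipschitz $T:C\to C$, part (i) therefore applies to $VT$, and $T=S_j(VT)$ is a product of three factors.

(iii) Isometries are nonexpansive, and nonsurjective Lipschitz mappings are covered by (i), since their ranges are closed. Conversely, suppose that $S_N\cdots S_1$ is onto. By Lemma 2.4, $S_N$ is a bijective isometry, so $S_{N-1}\cdots S_1$ is onto. Repeating the argument shows that every factor is a bijective isometry. □

*Remark 3.8.* Theorem 3.7(iii) resembles Howie's description [16] of products of idempotent mappings of a finite set. Its proof also shows that infinite dimension is essential in Theorem 3.1. On the unit ball of $\mathbb R^d$, $d\ge1$, an asymptotically nonexpansive family representing $T_p=-I$ would consist of orthogonal transformations. By compactness of the orthogonal group, their $p$th powers would tend simultaneously to $I$ along a subsequence. Hence no finite asymptotically nonexpansive family represents this sequence there.
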